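# Gaussian, Rational and Elliptic Models for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todd's Gaussian model generates linear programming problems that have independent constraint normals, always have optimal solutions, and are distributed like their duals. We ask which other models share these properties. Throughout, the normals in dimension $d$ are independent with a common law that does not depend on their number, and symmetry under duality is required in all dimensions. We show that this law must be centrally symmetric, so that Todd's probability of boundedness cannot be changed. If the laws have densities, even only on manifolds of dimension at least two, the constraint matrix must be Gaussian up to scaling and a change of coordinates. On the other hand, we construct two non-Gaussian families, carried by rational and by elliptic curves. In fixed dimension, one of these models has an expected number of vertices of the largest possible order. Among models whose normals are real-analytic functions of random vectors with densities on connected domains, there are no others.

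## 1. Introduction.

Most random polyhedra that have been analyzed are cut out by independent inequalities. Borgwardt [5] draws the normals from a rotationally invariant law, and Schmidt and Mattheiss [14] from a law invariant under changes of sign. These problems are feasible, but their duals are not problems of the same kind. The sign-invariant model (see May and Smith [10]) is closed under duality, but its problems seldom have optimal solutions.

Todd [16] found a model with the merits of both. The range of a standard Gaussian $n\times d$ matrix is distributed like the null space of a standard Gaussian $(n-d)\times n$ matrix, so the primal and the dual can have independent normals at the same time. Under the name of Gale duality, this fact is also a tool of geometric probability; see Baryshnikov and Vitale [4], Frick, Newman and Pegden [7], and Kabluchko [9]. Schneider [15] allows more general laws, but has independence on one side only. We know of no earlier work on the converse question of how far Todd's construction can be extended.

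We consider models in which a problem with $n$ inequalities in dimension $d$ has, in suitable coordinates, independent unit normals with a law $\mu_d$ that does not depend on $n$. Its dual, of dimension $m:=n-d$, must again follow the model, for all $m,d\ge1$. Nothing is assumed about right hand sides or the scaling of the variables.

Section 2 shows that every such $\mu_d$ is centrally symmetric, so that Todd's formula for the probability of boundedness holds in all these models. Section 3 constructs two non-Gaussian families. In one member the expected number of vertices has order $n^{\lfloor d/2\rfloor}$ for fixed $d$, whereas in Todd's model with unit right hand sides it is polylogarithmic. Section 4 proves that the normals are Gaussian if, for infinitely many $d$, some part of $\mu_d$ has a density on a manifold of dimension at least two. Finally, section 5 treats normals that are real-analytic functions of a random vector with a density on a connected domain. Our main result, theorem 5.1, is that such a model is Gaussian, rational or elliptic. We do not settle whether the list remains complete for arbitrary singular laws.

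Several ideas are borrowed. That the Gale dual of points on a linearly normal curve lies on another image of the same curve is Goppa duality; see Eisenbud and Popescu [6]. Our concern is when independence survives this operation. For absolutely continuous laws, the result on boundedness can also be deduced from the inequality of Wagner and Welzl [17]. Section 4 begins by differentiating a family of linear equivalences, as Ivanov, Mamaev and Nordskova [8] do in Banach's isometric subspace problem. Section 5 uses a Freiman-type argument in the spirit of Bachoc, Couvreur and Zémor [3].

We end the introduction with one model of each kind. All signs $\pm$ are independent and fair.

**Example 1.1: Gaussian normals.** The constraints are $a_i^Tv\le1$, with the $a_i$ standard Gaussian. This is Todd's model.

**Example 1.2: the moment curve.** The unknown is a polynomial $f$ of degree less than $d$. The constraints are $\pm f(t_i)\le1+t_i^d$, with the $t_i$ uniform on $[0,1]$.

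**Example 1.3: a missing sine.** For $d=2r$ the normals are
$$\pm(1,\cos t,\sin t,\dots,\cos(r-1)t,\sin(r-1)t,\cos rt),$$
with $t$ uniform on $[0,2\pi]$. For odd $d$ we use the frequencies $\frac12,\frac32,\dots,\frac d2$, again omitting the last sine. This is the singular member of the elliptic family.

## 2. Self-dual sequences and their projections.

As in [16], a triple $(L,\hat x,\hat s)$, with $L$ a $d$-dimensional subspace of $\mathbb R^n$, stands for the problem
$$\min\ \hat s^Tx,\qquad x-\hat x\in L,\quad x\ge0 .$$
Its dual is $(L^\perp,\hat s,\hat x)$. A *model* specifies a random triple for each pair $m,d\ge1$. It is *symmetric* if the dual of the $(m,d)$ problem is distributed like the $(d,m)$ problem.

Suppose $L$ is the range of $RA$, where $R$ is a positive diagonal matrix and $A$ is $n\times d$ with unit rows $a_i^T$. The substitution $x=\hat x-RAv$ gives the inequalities $a_i^Tv\le\hat x_i/R_{ii}$. The model has *independent normals with laws* $(\mu_d)$ if $R$ and $A$ can be chosen, using extra randomness if necessary, so that the $a_i$ are independent with law $\mu_d$. Since $A$ has rank $d$ with probability one, $\mu_d$ gives no mass to any linear hyperplane. We call such laws on the unit sphere *proper*.

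A sequence $(\mu_d)$ of proper laws is *self-dual* if, for all $m,d\ge1$, there are jointly distributed $a_i$, $b_i$ and $w_i>0$ with
$$\sum_{i=1}^n w_i\,a_ib_i^T=0,\tag{1}$$
where $a_1,\dots,a_n$ are independent with law $\mu_d$, and $b_1,\dots,b_n$ are independent with law $\mu_m$. We write $B$ for the matrix with rows $b_i^T$.

**Proposition 2.1.** The laws of a symmetric model with independent normals form a self-dual sequence. Conversely, let $(\mu_d)$ be self-dual and let $h_d$ be positive measurable functions. Then there is a symmetric model whose problems always have optimal solutions and whose feasible region is $\{v:a_i^Tv\le h_d(a_i)\text{ for all }i\}$, with the $a_i$ independent of law $\mu_d$.

**Proof.** If $L$ and $L^\perp$ are the ranges of $RA$ and $R'B$, then (1) holds with $w_i=R_{ii}R'_{ii}$. Conversely, given (1), let $R=\operatorname{diag}(w_i^{1/2})$ and let $L$ be the range of $RA$, so that $L^\perp$ is the range of $RB$. Put $\hat x_i=w_i^{1/2}h_d(a_i)$ and $\hat s_i=w_i^{1/2}h_m(b_i)$. Use the same joint distribution for $(m,d)$ and $(d,m)$, and when $m=d$ exchange $A$ and $B$ with probability $\frac12$. The model is symmetric. Both problems are feasible, so both have optimal solutions. ∎

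For a linear map $T$, let $T\mu$ be the law of $Ta/\|Ta\|$ when $a$ has law $\mu$. We call $\mu$ and $T\mu$ *equivalent*, written $\mu\cong T\mu$, when $T$ is invertible. Replacing terms by equivalent laws preserves self-duality. A law is *Gaussian* if it is equivalent to the uniform law.

**Lemma 2.2.** Suppose $\alpha_k\to\mu$ and $T_k\alpha_k\to\nu$ weakly, where $\mu$ and $\nu$ are proper and the $T_k$ are invertible of norm one. Then every limit point $T$ of $(T_k)$ is invertible and satisfies $T\mu=\nu$.

**Proof.** The kernel of $T\ne0$ has $\mu$-measure zero. Off it, $T_ka/\|T_ka\|$ converges locally uniformly along the subsequence, so $\nu=T\mu$. This law is carried by the range of $T$, which must therefore be the whole space. ∎

For $z\ne0$ let $\pi_z$ denote a linear surjection $\mathbb R^{d+1}\to\mathbb R^d$ that annihilates $z$. The next result is the basis of the classification.

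**Theorem 2.3.** If $(\mu_d)$ is self-dual, then $\pi_z\mu_{d+1}\cong\mu_d$ for every $z$ in the support of $\mu_{d+1}$.

**Proof.** Let $n=m+d$. Take vectors as in (1) for the pair $(m,d+1)$, indexed by $0,\dots,n$, and put $z=a_0$. Then $\sum_{i\ge1}w_i(\pi_za_i)b_i^T=0$. Since $b_1,\dots,b_n$ are independent with law $\mu_m$, we can enlarge the probability space so that also $\sum_{i\ge1}w_i'a_i'b_i^T=0$, with $w_i'>0$ and the $a_i'$ independent of law $\mu_d$.

The matrices with rows $w_i(\pi_za_i)^T$ and $w_i'a_i'^T$ have rank $d$, so the range of each is the space of linear dependencies among $b_1,\dots,b_n$. Hence an invertible map takes the empirical law of the $a_i'$ to the empirical law of the directions of the $\pi_za_i$.

Let $\rho$ metrize weak convergence, and let $\Delta(\nu)$ be the infimum of $\rho(\alpha,\mu_d)+\rho(T\alpha,\nu)$ over all laws $\alpha$ and invertible $T$. Letting $m\to\infty$, the law of large numbers gives $\Delta(\pi_z\mu_{d+1})=0$ with probability one. By lemma 2.2 the assertion holds for almost every $z$. Locally we can choose $\pi_z$, and hence $\pi_z\mu_{d+1}$, to be continuous in $z$. The lemma then extends the assertion to the whole support. ∎

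**Theorem 2.4.** Every term of a self-dual sequence is centrally symmetric.

**Proof.** For $m=d=1$, (1) gives $a_1a_2=-b_1b_2$. Thus $(Ea_1)^2=-(Ea_1)^2$, and $\mu_1$ is symmetric.

Let $d\ge2$ and suppose $\mu_{d-1}$ is symmetric. The function $H(u)=\mu_d\{a:u^Ta>0\}$ is continuous on the sphere. By theorem 2.3 it equals $\frac12$ whenever $u$ is orthogonal to a support point, and it is locally constant elsewhere. As the sphere is connected, $H\equiv\frac12$.

We finish as in [13]. Let $\mu^\pm$ be the images under $a\mapsto a/a^{(1)}$ of the restrictions of $\mu_d$ to $\{\pm a^{(1)}>0\}$, where $a^{(1)}$ is the first component. The identity $H\equiv\frac12$ says that $\mu^+$ and $\mu^-$ agree on half-spaces. They are equal by the Cramér–Wold theorem. ∎

A nonempty region is bounded exactly when its normals positively span. Wendel's formula [18] for symmetric proper laws therefore gives

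**Corollary 2.5.** In every symmetric model with independent normals whose problems are feasible, the feasible region is bounded with probability $2^{1-n}\sum_{i<m}\binom{n-1}{i}$, as in [16, theorem 3.3].

From now on we regard $\mu_d$ as a law on the real projective space $\mathbb P^{d-1}$. To verify self-duality of such laws it suffices to obtain (1) with arbitrary representatives and nonzero real $w_i$. Indeed, we can multiply $a_i$ by an independent fair sign $\epsilon_i$ and $b_i$ by $\epsilon_i\operatorname{sign}w_i$, and then normalize.

## 3. Models carried by curves.

**Rational sequences.** Let $\beta$ be a nonatomic law on $\mathbb R$. Let $\mu_d$ be the law of the line through $(1,t,\dots,t^{d-1})$, where $t$ has law $\beta$.

**Elliptic sequences.** Let $C$ be an irreducible real plane cubic that is either smooth or has an isolated real node, and fix a smooth real point $o$. The smooth real points form a group with identity $o$. Its identity component $C^0$ is a circle, of index one or two. Fix a smooth real point $p$, and let $V_d$ be the space of real rational functions with poles bounded by the divisor $[p]+(d-1)[o]$. (In the nodal case the functions take equal values on the two branches.) By the Riemann–Roch theorem $V_d$ has a basis $f_1,\dots,f_d$. Let $\mu_d$ be the law of the line through $(f_1(z),\dots,f_d(z))$, where $z$ has Haar measure on $C^0$.

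The nodal cubic is obtained by identifying $0$ and $\infty$ in the complex projective line, with $C^0$ the unit circle. Up to a rotation and a common factor, $V_d$ then consists of polynomials of degree at most $d$ whose first and last coefficients agree. This is example 1.3.

**Theorem 3.1.** Rational and elliptic sequences are self-dual.

**Proof.** In the rational case put $w_i=\prod_{j\ne i}(t_i-t_j)^{-1}$. Lagrange's formula gives $\sum w_if(t_i)g(t_i)=0$ whenever $\deg f<d$ and $\deg g<m$. This is (1).

In the elliptic case let $z_1,\dots,z_n$ be independent with Haar measure. Since $2p\in C^0$, the equation
$$mc+z_1+\dots+z_n=2p$$
has $m$ solutions $c\in C^0$; choose one uniformly. Then $(z_1,\dots,z_n,c)$ is uniform on a coset of the compact group $\{mc+\sum z_i=0\}$. The homomorphism $(z,c)\mapsto(z_i+c)_i$ maps this group onto $(C^0)^n$, because a preimage of $z'$ is found by solving $dc=\sum z_i'$. Hence the points $z_i+c$ are again independent with Haar measure.

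By Abel's theorem and the choice of $c$, there is a real rational function $h$ with divisor
$$[p]+(d-1)[o]+[p-c]+(m-1)[-c]-\sum_i[z_i].$$
Let $\omega$ be a real invariant differential. For $f\in V_d$ and $g\in V_m$, the differential $f(z)g(z+c)h(z)\omega$ has no poles at smooth points other than the $z_i$. In the nodal case its residues on the two branches cancel. The residue theorem gives $\sum w_if(z_i)g(z_i+c)=0$, where $w_i$ is the residue of $h\omega$ at $z_i$. With probability one these are nonzero real numbers, and we have (1). ∎

Unlike the probability of boundedness, the number of vertices is far from being determined by symmetry. Example 1.2 is a symmetric model by theorem 3.1 and proposition 2.1.

**Proposition 3.2.** For $d\ge2$, the expected number of vertices in example 1.2 is at least
$$\frac12\binom{\lceil n/2\rceil-\lceil d/2\rceil}{\lfloor d/2\rfloor}.$$

**Proof.** Put $P=1+t^d-f$, an arbitrary monic polynomial of degree $d$. The constraints with a plus sign read $P(t_i)\ge0$, and the others read $P(t_i)\le2+2t_i^d$. The latter hold whenever all roots of $P$ lie in $[0,1]$.

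Among the $k$ points with a plus sign, take as roots $\lfloor d/2\rfloor$ disjoint pairs of consecutive points, together with the leftmost point if $d$ is odd. This gives $\binom{k-\lceil d/2\rceil}{\lfloor d/2\rfloor}$ vertices. Finally, $k\ge n/2$ with probability at least $\frac12$. ∎

For fixed $d$ this has order $n^{\lfloor d/2\rfloor}$, the most that McMullen's theorem [11] allows. In example 1.1 the expectation is $O((\log n)^{(d-1)/2})$ by Raynaud's result [12].

## 4. Laws with a smooth part.

We say that $\mu_d$ has a *smooth part* if it dominates a nonzero measure with a density on a $C^1$ submanifold of dimension at least two. Here we prove

**Theorem 4.1.** If $(\mu_d)$ is self-dual and $\mu_d$ has a smooth part for infinitely many $d$, then every $\mu_d$ is Gaussian.

In such a model, then, $L$ is obtained from Todd's orthogonally invariant subspace by a positive, possibly dependent, scaling of the variables.

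### 4.1 The plane.

Let $\lambda$ be arc length on the unit circle. The Gaussian laws on the circle are those with density $1/P$, where $P$ is a positive definite quadratic form. Thus, for a proper law $\nu$,
$$P\nu=c\lambda\ \text{ with }P\text{ a nonzero quadratic form}\quad\Longrightarrow\quad\nu\text{ is Gaussian}.\tag{2}$$
Indeed, $c\neq0$ because $\nu$ has no atoms, and $P$ has no zero because $\nu$ is finite.

We need the following result of Alberti, Bianchini and Crippa [1]. If $K$ is smooth on $\mathbb R^2\setminus\{0\}$ and homogeneous of degree $-1$, and $\mu$ is a finite measure, then $K*\mu$ is $L^1$-differentiable almost everywhere. That is, at almost every point its mean deviation from a suitable affine function, over the disc of radius $\epsilon$, is $o(\epsilon)$. In particular it is approximately differentiable almost everywhere.

**Lemma 4.2.** Let $\mu$ be a proper law on $\mathbb P^2$ with a nonzero absolutely continuous part. If $\pi_z\mu\cong\nu$ for every $z$ in its support, then $\nu$ is Gaussian.

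**Proof.** Suppose not. Remove a line and work in $\mathbb R^2$. Let $Z$ be the support of $\mu$ and $f$ the density of its absolutely continuous part. In this proof "almost every" refers to Lebesgue measure.

Write $a-z=r\theta$ with $r>0$ and $\|\theta\|=1$. Let $\nu_z$ be the law of $\pm\theta$ when $a$ has law $\mu$; this is $\pi_z\mu$. For trigonometric polynomials $\phi$ and $\psi$, possibly vector or matrix valued, with $\phi(-\theta)=\phi(\theta)$ and $\psi(-\theta)=-\psi(\theta)$, put
$$F_\phi(z)=\int\phi(\theta)\,d\mu=\int\phi\,d\nu_z,\qquad G_\psi(z)=\int\frac{\psi(\theta)}r\,d\mu=\int\psi\,d\eta_z .$$
The last equation defines a finite odd measure $\eta_z$ for almost every $z$. Differentiating the kernels gives, in the sense of distributions,
$$\nabla F_\phi=-G_{\phi'\theta^\perp},\qquad\operatorname{div}F_{\psi\theta}=-G_\psi,\qquad\operatorname{div}G_{\phi\theta}=-\Big(\int\phi\,d\lambda\Big)\mu.\tag{3}$$
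Here the prime is the angular derivative and $\theta^\perp=\theta'$. The $F_\phi$ are locally in $W^{1,1}$, and the $G_\psi$ are covered by [1]. Hence (3) holds almost everywhere for approximate derivatives, with $f$ in place of $\mu$. For the last identity, rescale about a point of $L^1$-differentiability that is a Lebesgue point of $\mu$, and pass to the limit in distributions.

We first claim that for almost every $z\in Z$ there is a vector $\ell$ with
$$\eta_z=(\ell^T\theta)\,\nu_z.\tag{4}$$
Let $z$ be a density point of $Z$ at which $\eta_z$ is finite and all the $F_\phi$ have the approximate gradients in (3). Given $v$, a diagonal argument provides $z_k\in Z$ and $\epsilon_k\downarrow0$ such that $(z_k-z)/\epsilon_k\to v$ and
$$(F_\phi(z_k)-F_\phi(z))/\epsilon_k\to-\int\phi'\,(v^T\theta^\perp)\,d\eta_z\quad\text{for all }\phi .$$
We have $\nu_{z_k}=T_k\nu_z$ with $T_k$ invertible. By lemma 2.2 we may pass to a subsequence and assume that $T_k$ converges to a map fixing $\nu_z$. Composing with its inverse and rescaling, we may assume $T_k=\exp(\delta_kM_k)$, where $\delta_k\ge0$ tends to zero and the $M_k$ have trace zero and norm one and converge to $M$. Then
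$$F_\phi(z_k)-F_\phi(z)=\delta_k\Big(\int\phi'Q\,d\nu_z+o(1)\Big),$$
where $Q(\theta)=(M\theta)^T\theta^\perp$ is a nonzero quadratic form.

An even measure that annihilates every $\phi'$ is a multiple of $\lambda$. If $\delta_k/\epsilon_k$ were unbounded, $Q\nu_z$ would be such a measure, contradicting (2). So the ratio converges along a subsequence. Two choices of $v$ now give
$$\theta_i\,\eta_z=Q_i\,\nu_z+c_i\lambda,\qquad i=1,2,$$
with quadratic forms $Q_i$ and constants $c_i$. Eliminating $\eta_z$, we obtain
$$(\theta_2Q_1-\theta_1Q_2)\,\nu_z=(c_2\theta_1-c_1\theta_2)\,\lambda .$$
Suppose the cubic form on the left is nonzero. Then so is the linear form on the right. The cubic has a real linear factor, which must be proportional to that linear form because $\nu_z$ is finite. Cancelling it contradicts (2). Hence both forms vanish. It follows that $c_i=0$ and $Q_i=\theta_i\,\ell^T\theta$ for some $\ell$, which proves (4).

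By (4), $\ell=F_{\theta\theta^T}^{-1}G_\theta$. We use this formula to define $\ell$ off $Z$ as well, so that it is approximately differentiable almost everywhere. Also by (4),
$$G_{\phi\theta}=\sum_i\ell_i\,F_{\phi\theta_i\theta}\quad\text{almost everywhere on }Z.$$
The two sides therefore have the same approximate divergence almost everywhere on $Z$. Using (3) and (4) we find
$$-f(z)\int\phi\,d\lambda=\int\phi\,\big[\theta^T(\nabla\ell)\theta-(\ell^T\theta)^2\big]\,d\nu_z\quad\text{for all }\phi .$$
Thus $P\nu_z=f(z)\lambda$ for a quadratic form $P$. Since $f>0$ on a subset of $Z$ of positive measure, this contradicts (2). ∎

### 4.2 Higher dimensions.

**Lemma 4.3.** Let $\mu$ be a proper law on $\mathbb P^{d-1}$, $d\ge3$, whose support $Z$ meets every hyperplane. If $\pi_z\mu$ is Gaussian for every $z\in Z$, then $\mu$ is Gaussian.

**Proof.** Using unit representatives, put $s(u)=\exp\int\log(u^Ta)^2\,d\mu(a)$. For $z\in Z$ choose $\pi_z$ so that $\pi_z\mu$ is uniform. Then $s(\pi_z^Tu')=\kappa_z\|u'\|^2$ for some $\kappa_z\ge0$, so $s$ is a quadratic form on $z^\perp$. These hyperplanes cover $\mathbb R^d$. Since $\log s$ is integrable over the sphere, some $\kappa_z$ is positive. Any two of the hyperplanes share a nonzero vector, so all $\kappa_z$ are positive.

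Take independent $z_1,z_2,z_3\in Z$, and coordinates in which $z_i^\perp=\{u_i=0\}$. Let $\Pi_I$ set the coordinates in $I$ to zero. The quadratic form
$$q=\sum_{\emptyset\ne I\subseteq\{1,2,3\}}(-1)^{|I|+1}s\circ\Pi_I$$
agrees with $s$ on each $z_i^\perp$. If $z\in Z$ is not in the span of two of the $z_i$, then the quadratic form $s-q$ on $z^\perp$ vanishes on three distinct hyperplanes of $z^\perp$, and so is zero. This covers $\mu$-almost every $z$. Repeating the last step with three random points in place of the $z_i$ covers every $z\in Z$. Hence $s=q$, and after a linear change of coordinates $s$ is constant on the sphere.

Now let $\nu$ be the image of $\mu$ under the orthogonal projection onto any two-dimensional subspace. Then $\int\log|u^T\theta|\,d\nu(\theta)$ is constant for $u$ on the unit circle. The even Fourier coefficients of $\log|\cos t|$ are all nonzero, so $\nu$ is uniform. Every ratio $u^Ta/a^{(1)}$ therefore has the same distribution under $\mu$ as under the uniform law, and the Cramér–Wold theorem completes the proof. ∎

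**Proof of theorem 4.1.** Suppose $\mu_{d+1}$, with $d\ge3$, has a smooth part on a manifold $S$. If $S$ is open in $\mathbb P^d$, this part projects to an absolutely continuous measure. Otherwise choose a point of $S$ in the support of this part, and a support point $z$ of $\mu_{d+1}$ outside the projective tangent space there. Then $\pi_z$ embeds a piece of $S$ of positive mass. In either case $\mu_d$ has a smooth part by theorem 2.3. So all $\mu_d$ with $d\ge3$ have one, and lemma 4.2 shows that $\mu_2$ is Gaussian.

Next let $z\in S$ be a density point of the set where the density is positive. Every tangent direction at $z$ is a limit of directions to other support points. Hence the support of $\pi_z\mu_{d+1}\cong\mu_d$ contains a projective line, and so meets every hyperplane. Lemma 4.3 and induction on $d$ finish the proof. ∎

## 5. The classification of analytic models.

Call $\mu_d$ *analytic* if it is the law of the line through $\Psi(\xi)$, where $\Psi$ is a real-analytic map from a connected open subset of some Euclidean space to $\mathbb R^d$, and $\xi$ has a density on that set. Gaussian and elliptic sequences are analytic, as are rational sequences for which $\beta$ has a density.

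**Theorem 5.1.** A sequence of proper analytic laws is self-dual if and only if, up to equivalence of its terms, it is Gaussian, rational or elliptic.

Sufficiency follows from [16, theorem 2.2] and theorem 3.1. For necessity, let $k_d$ be the generic rank of $\Psi$ as a map to $\mathbb P^{d-1}$. By the constant rank theorem, $\mu_d$ is a countable sum of measures with densities on embedded analytic manifolds of dimension $k_d$. If $k_d\ge2$ infinitely often, theorem 4.1 applies.

Otherwise, by theorem 2.3, we may assume $k_d=1$ for all $d\ge2$. Each $\mu_d$ then has a density on countably many embedded analytic arcs, none lying in a hyperplane. By analyticity and connectedness, the Zariski closure $Z_d$ of the image of $\Psi$ is irreducible, and its proper subvarieties have no mass. Proposition 5.3 below shows that $Z_d$ is a curve, and proposition 5.4 then completes the proof.

### 5.1 The arcs are algebraic.

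We shall project $\mu_{13}$ from ten points. Let $S$ be the union of the arcs carrying $\mu_{13}$. The following is a form of the classical trisecant lemma.

**Lemma 5.2.** With probability one, the span of eleven independent points of law $\mu_{13}$ contains no other point of $S$.

**Proof.** Otherwise there are arcs $\gamma,\gamma_1,\dots,\gamma_{11}$, lifted to $\mathbb R^{13}$, such that $\gamma(u)=\sum\alpha_i\gamma_i(t_i)$ has a solution with (say) $\alpha_1\alpha_2\ne0$ for a set of $(t_i)$ of positive Lebesgue measure. The solutions form a countable union of analytic manifolds. By Sard's theorem we can choose $u$ and the $\alpha_i$ as analytic functions of $(t_i)$ on some open set. Differentiating shows that $\gamma_1'$ and $\gamma_2'$ are both multiples of $\gamma'$ modulo the span of the $\gamma_i$. Thus $\det(\gamma_1,\dots,\gamma_{11},\gamma_1',\gamma_2')$ vanishes on an open set.

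However, suppose an arc and its derivative are dependent on an interval modulo a subspace of codimension at least two. Then its direction modulo that subspace is locally constant, and it lies in a hyperplane, which is excluded. So after choosing $\gamma_3,\dots,\gamma_{11}$ independent we can choose $t_1$, and then $t_2$, to make the determinant nonzero. This is a contradiction. ∎

**Proposition 5.3.** Each $Z_d$, $d\ge3$, is an algebraic curve.

**Proof.** Fix an arc $\gamma$ of $S$ with positive mass, and let $V$ be the 13-dimensional space spanned by its coordinate functions. For a 10-tuple $q$ of parameter values, let $V(-q)$ consist of the members of $V$ that vanish at these values. We show that only one parameter of $q$ affects the parametrized plane curve defined by $V(-q)$.

For almost every $q$, theorem 2.3 gives a linear map $T_q:\mathbb R^{13}\to\mathbb R^3$ that annihilates the ten corresponding points and takes $\mu_{13}$ to $\mu_3$. By lemma 5.2, almost every point of $S$ shares its image with no other. Hence $T_q$ preserves the masses of subarcs.

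A part of $\gamma$ of positive mass is mapped into one of the arcs $\sigma$ carrying $\mu_3$. By analyticity $T_q\gamma(t)=\sigma(\tau_q(t))$ in $\mathbb P^2$ on an interval $J$ of positive mass, with $\tau_q$ strictly monotone. We may take the endpoints of $J$ rational. Then $J$, $\sigma$ and the sense of $\tau_q$ are the same for all $q$ in a set $\Omega$ of positive outer Lebesgue measure.

Choose $t_1,\dots,t_N\in J$, each having mass arbitrarily close on both sides. We can arrange that $\gamma(t_1),\dots,\gamma(t_4)$ are independent and that no nonzero member of the span of $V\cdot V$ vanishes at every $t_i$. Let $M$ be the distribution function of $\mu_3$ along $\sigma$. Since masses are preserved, for $q,q'\in\Omega$ the difference $M(\tau_q(t_i))-M(\tau_{q'}(t_i))$ does not depend on $i$. Moreover $M$ increases strictly on both sides of these points. So the vectors $(\tau_q(t_i))_i$, $q\in\Omega$, are totally ordered componentwise, and they form a set of Hausdorff dimension at most one.

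Let $\Phi(q)\in(\mathbb P^2)^N$ be the projection of $(\gamma(t_i))_i$ from the ten points, normalized so that the first four images form the standard frame. This map is analytic on an open set of full measure. On $\Omega$ it is a smooth function of $(\tau_q(t_i))_i$, so $\Phi(\Omega)$ has dimension at most one. Hence $\Phi$ has rank at most one on some open set, and is constant on a nine-dimensional analytic manifold of tuples $q$.

Fix $q_0$ in this manifold and put $U=V(-q_0)$. For $q$ in the manifold, the two normalized projections of $\gamma$ are proportional at every $t_i$, and therefore everywhere, by the choice of the $t_i$. That is, $V(-q)=h_qU$ for a meromorphic function $h_q$. The map $q\mapsto V(-q)$ has discrete fibers, since nonzero analytic functions have isolated zeros. Consequently the linear space
$$Q=\{h:hU\subseteq V\}$$
has dimension at least $10$. Writing a basis of $U$ as $u_0,fu_0,gu_0$, we obtain
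$$\dim(Q+fQ+gQ)\le13\le\dim Q+3.\tag{5}$$

Suppose $f$ and $g$ are algebraically independent. The $\mathbb R[f,g]$-module generated by $Q$ is finitely generated and torsion-free, so it embeds in a free module. Fix a monomial order there, and let $\Lambda$ be the set of leading monomials $f^ig^je_k$ of members of $Q$, so that $|\Lambda|=\dim Q$. Each row (fixed $j,k$) that meets $\Lambda$ contains an element of $f\Lambda\setminus\Lambda$. By (5), $\Lambda$ meets at most three rows, and likewise at most three columns. Then $|\Lambda|\le9$, a contradiction. Thus $f$ and $g$ are algebraically dependent.

The open set on which $\Phi$ has rank at most one can be taken to meet $\Omega$ in positive outer measure, and $q_0$ can be any point of it where the rank is maximal. So we may take $q_0\in\Omega$. Then an algebraic curve has positive $\mu_3$-mass, and $Z_3$ is that curve.

Finally let $d\ge4$ and suppose $Z_{d-1}$ is a curve. Projection from any support point $z$ maps $Z_d$ to a curve. If $\dim Z_d>1$, then $Z_d$ is a cone with vertex $z$ for every such $z$. The vertices of a variety form a linear space, so $Z_d=\mathbb P^{d-1}$, which does not project to a curve. ∎

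### 5.2 The curves have genus zero or one.

We use two standard facts; see [2, chapter III]. First, for an irreducible curve spanning $\mathbb P^r$, $r\ge3$, projection from all but finitely many of its points is birational and lowers the degree by one. Second, if $U\subseteq H^0(\mathcal L)$ has no base points, then
$$H^0(\mathcal N)\cdot U=H^0(\mathcal N\otimes\mathcal L)\tag{6}$$
whenever $\deg\mathcal N$ is large in terms of $\deg\mathcal L$ and the genus (the base-point-free pencil trick). No density is assumed in the following result.

**Proposition 5.4.** Let $(\mu_d)$ be self-dual, with each $\mu_d$, $d\ge3$, carried by an irreducible algebraic curve. Then, up to equivalence of its terms, the sequence is rational or elliptic.

**Proof.** By theorem 2.3 and the first fact, we can identify the normalizations of these curves with one real curve $C$, of genus $g$, so that all the $\mu_d$ come from one nonatomic law $\beta$ on $C(\mathbb R)$. The map to $\mathbb P^{d-1}$ is given by a real linear series $V_d\subseteq H^0(\mathcal L_d)$ without base points. Here $\deg\mathcal L_d=d-1+\delta$ for a constant $\delta$.

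Let $\Gamma$ be the group of real automorphisms of $C$ that preserve $\beta$. For almost every divisor $q$ formed by $j\le d-3$ independent points of law $\beta$, theorem 2.3 gives $\tau\in\Gamma$ with
$$\mathcal L_d(-q)\cong\tau^*\mathcal L_{d-j},\qquad V_d(-q)=\tau^*V_{d-j}.\tag{7}$$
The group $\Gamma$ is compact (by lemma 2.2 when $g=0$). So it is finite or its identity component is a circle, and its Zariski closure $\bar\Gamma$ has dimension at most one. The divisors in (7) are Zariski dense, so (7) holds for a general complex $q$ with $\tau\in\bar\Gamma$.

Take $d$ large and $j=d-3$. The bundles $\mathcal L_d(-q)$ are dense in a Picard variety of dimension $g$. Hence $g\le\dim\bar\Gamma\le1$.

*Suppose $g=1$.* Then $\Gamma$ is infinite, so $\beta$ is a multiple of Haar measure on each component of $C(\mathbb R)$. Only finitely many $\tau$ give a prescribed bundle $\tau^*\mathcal L_3$. Hence $V_d(-q)$ equals a fixed series $U$ for all general $q$ in a general complete linear system $|q_0|$. Then $H^0(\mathcal O(q_0))\cdot U\subseteq V_d$, and (6) shows that $V_d$ is complete. In particular $\delta=1$.

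A real line bundle has a parity on each component of $C(\mathbb R)$, that of the number of zeros there of a real section. Suppose $\beta$ charged two components. Then $\mathcal L_5(-z)$ would be even on both for $z$ in one component, and odd on both for $z$ in the other. These cannot both be pullbacks of $\mathcal L_4$ by real automorphisms, contrary to (7). So $\beta$ is Haar measure on a single component $C^0$.

*Suppose $g=0$.* Let $\mathcal P_k$ denote the complex polynomials of degree at most $k$, and put $e=2+\delta$. Then $V_d$ has codimension $\delta$ in $\mathcal P_{j+e}$. If $\delta=0$ the sequence is rational, so assume $\delta\ge1$. Identify divisors with polynomials, so that $V_d(-q)=\{f\in\mathcal P_e:qf\in V_d\}$.

Let $U=V_d(-q_0)$ for a general $q_0$, and let $Q=\{q\in\mathcal P_j:qU\subseteq V_d\}$. By (7), $Q$ has codimension at most $\dim\bar\Gamma$, and by (6), $Q\ne\mathcal P_j$. Hence $Q$ is the kernel of a functional $b\ne0$, and $\Gamma$ contains a circle. Choose the coordinate $t$ so that $C(\mathbb R)$ is $\{|t|=1\}$ and this circle acts by rotations. Then $\beta$ is uniform.

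If a functional $a\neq0$ annihilates $V_d$, then $a(qf)=b(q)\ell_a(f)$ for $q\in\mathcal P_j$ and $f\in U$, where $\ell_a$ is a functional on $U$. By (6), the linear map $a\mapsto\ell_a$ is injective. For $f,f'\in U$ and $r\in\mathcal P_{j-e}$ we have
$$b(rf')\,\ell_a(f)=a(rff')=b(rf)\,\ell_a(f').$$
So $b$ vanishes on $\mathcal P_{j-e}\cdot\ker\ell_a$. If $\delta\ge2$, two such kernels span $U$, and (6) gives $b=0$. Therefore $\delta=1$, and $V_d$ is the kernel of a single functional $a$ on $\mathcal P_d$.

Now $V_d(-q)$ is the kernel of $f\mapsto a(qf)$ on $\mathcal P_3$. These functionals form a linear space $W$, of dimension at least two because $Q\ne\mathcal P_j$. By (7), the projective space of $W$ lies in the closure of one orbit of the scalings $t\mapsto ct$, and so equals it. Thus $W$ is two-dimensional and invariant, and is spanned by two coefficient functionals.

Complex conjugation reverses the order of the coefficients, so their indices are $\{0,3\}$ or $\{1,2\}$. Taking $q=1,t,\dots,t^j$ shows that the second case forces $a=0$, while the first forces $a(t^i)=0$ for $0<i<d$. Since $\dim W=2$, both $a(1)$ and $a(t^d)$ are nonzero. Hence $V_d$ is a complete series of degree $d$ on the nodal cubic obtained by identifying $0$ and $\infty$, and $\beta$ is Haar measure on its circle $C^0$.

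In both the smooth and the nodal case, fix $o\in C^0$. The real line bundle defining $V_d$ is that of $[p]+(d-1)[o]$ for some smooth real point $p$. Translation by $c\in C^0$ preserves $\beta$ and replaces $p$ by $p-dc$, so up to equivalence only the component of $p$ matters. One component occurs for infinitely many $d$. Thus infinitely many $\mu_d$ are equivalent to the terms of one elliptic sequence. Theorem 2.3, applied to both sequences, extends this to all $d$. ∎
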